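# Near-Minimal Plant-Independent Filters for Input–Output Stabilization of Continuous-Time Linear MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filter-based data-driven controllers pass the input and the output through a linear filter chosen before the plant is known, and tune only a static gain. We ask how many states the filter needs in order to serve every minimal, strictly proper, continuous-time plant of order $n\ge2$ with $m$ inputs and $p$ outputs. The answer is exactly $n(m+p)$ if the filter must provide a canonical non-minimal realization. Up to additive terms $O(m+p)$, it is $n(m+p)/m$ if the filter must approach the optimal LQG cost, and it is of order $n(1+p/m^2)$ if the filter must only allow stabilization. We determine the last dimension exactly for $m=1$, within $2m$ states if $p<m$ or if inputs and outputs are filtered separately, and within a factor of two plus $2m+1$ states in all cases. The construction rests on a pole assignment theorem for compensators with a low-degree numerator, which needs no genericity assumption on the plant.

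## I. Introduction

Static feedback from filtered input–output signals is a common architecture in adaptive control [2], reinforcement learning [3], and data-driven control [1], [4]. Since the filter does not depend on the plant, it can be run before anything has been learned. Its dimension fixes both the order of the controller and the number of gains to be tuned.

In *discrete time*, the filter is usually a window of past samples [5]–[7], taken long enough to determine the state. Sadamoto and Hirai [7] also show that a gain on a window of length $k$ is equivalent to a dynamic controller of order $mk$.

In *continuous time*, Bosso et al. [4] interpret the filter as an observer of a canonical non-minimal realization, and construct it for plants with a uniform observability index. Gao, Bosso, Wang, Saussié, and Yi [1] remove this restriction with Kreisselmeier's filter, which has $n^2(m+p)$ states. They leave the search for smaller filters to future work. The filter of Rizvi and Lin [3] serves every plant with $n(m+p)$ states. Chen et al. [8] recently showed that its signals have only $n(m+1)$ independent components, selected using data from the plant at hand. All these designs reconstruct the state of the plant. To our knowledge, no lower bound for general plant-independent filters is available, and it is not known how much can be saved by giving up state reconstruction.

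Classical results on compensator order, for all plants [9] or for generic plants [10], do not answer these questions, because they let the whole compensator depend on the plant. We consider all minimal, strictly proper plants of order $n\ge 2$ and make the following contributions.

**C1** We prove that a filter providing a canonical non-minimal realization of every plant needs $n(m+p)$ states (Theorem 1). Hence the dimension in [3] is the limit of the approach of [1], [4]. For approaching the optimal LQG cost, the least dimension lies between $n(m+p)/m$ and $(m+p)\lceil n/m\rceil$ (Theorem 2).

**C2** We construct a filter of dimension $\gamma n+O(m+p)$ such that every plant is stabilized by a static gain on the filter state and the output, where

$$
\gamma=\begin{cases}1+p,& m=1,\\ 1+1/m,& p=1,\\ 1+1/(m-1),& 2\le p<m,\\ 1+(m+p)/m^2,& 2\le m\le p.\end{cases}\tag{1}
$$

For $m=p\ge2$, this is about $n(1+2/m)$ states, against $2mn$ in [3] and $2mn^2$ in [1]. If $p<m$, stabilization is possible without filtering the outputs at all.

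**C3** We prove lower bounds showing that $\gamma$ is the optimal constant among filters that process inputs and outputs separately, as those of [1], [3], [8] do. Among all linear filters, $\gamma$ is optimal if $m=1$ or $p<m$, and is within a factor of two of the optimum otherwise (Theorem 4).

*Notation.* The degree of a polynomial or rational matrix is its order of growth at infinity. $\mathcal P_k$ is the space of real polynomials of degree at most $k$. A square polynomial matrix is *monic* if its leading coefficient is $I$. A polynomial vector is *primitive* if it vanishes at no point of $\mathbb C$. A *Hurwitz polynomial* is nonzero and has all its roots in $\operatorname{Re}s<0$. The standard basis vectors are $e_i$, and *generic* means outside a proper algebraic subset.

## II. Problem Statement

Fix $n\ge2$ and $m,p\ge1$, and let $\ell:=\lfloor n/m\rfloor$. By a *plant* we mean a system

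$$\dot x=Ax+Bu,\qquad y=Cx,$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, that satisfies the standing assumption of [1].

**Assumption 1.** *The triple $(A,B,C)$ is minimal.*

In particular, $B$ and $C$ need not have full rank. We write $P=C(sI-A)^{-1}B$ and $a=\det(sI-A)$. The controllers of interest are

$$\dot\xi=F\xi+Gu+Ly,\qquad u=K\xi+Jy,\tag{2}$$

with $\xi\in\mathbb R^\mu$ and $F$ Hurwitz. The *filter* $(F,G,L)$ is the same for all plants, while the *gains* $(K,J)$ may depend on the plant. The filter is *separated* if $F=\operatorname{diag}(F_u,F_y)$, $G=\operatorname{col}(G_u,0)$, and $L=\operatorname{col}(0,L_y)$.

**Definition 1.** A filter is *universal*

- *for realization* if, for every plant, there exist $\Pi$ and $H$ satisfying the equations of a canonical non-minimal realization [4]:
$$\Pi(F+LH)=A\Pi,\qquad \Pi G=B,\qquad H=C\Pi;\tag{3}$$
- *for LQG control* if, for every plant and all $Q_x,Q_w\succ0$, the infimum of the steady-state cost $\mathbb E(x^\top Q_xx+|u|^2)$ over stabilizing gains $(K,0)$ equals the optimal LQG cost. The process and measurement noises are white and independent, with intensities $Q_w$ and $I$;
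- *for stabilization* if, for every plant, some gains $(K,J)$ make the origin $(x,\xi)=0$ exponentially stable.

**Problem 1.** *Find the least dimensions $\mu_{\rm real}$, $\mu_{\rm lqg}$, $\mu_{\rm stab}$ of filters with these three properties, and the least dimension $\mu_{\rm sep}$ of a separated filter that is universal for stabilization.*

## III. Proposed Approach

### A. Polynomial Description of the Loop

For a real rational matrix $S$ with $k$ columns, define

$$\Lambda(S):=\{v\in\mathbb R[s]^k:\ Sv\text{ is polynomial}\}.$$

We use the following standard facts [11, Ch. 6]. The columns of a nonsingular polynomial matrix $D$ are a basis of this module if and only if $S=(SD)D^{-1}$ is a right coprime polynomial factorization. In that case, $\det D$ is the pole polynomial of $S$ up to a constant, and $\deg\det D$ is the real codimension of $\Lambda(S)$. The basis can be chosen column reduced, and its column degrees then add up to $\deg\det D$.

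To a filter we associate $f:=\det(sI-F)$ and

$$\mathcal L:=\Lambda\big((sI-F)^{-1}[G\ \ L]\big).$$

A pair $(\sum_j u_js^j,\sum_j y_js^j)$ belongs to $\mathcal L$ if and only if

$$\textstyle\sum_jF^j(Gu_j+Ly_j)=0.\tag{4}$$

Given the gains, let

$$W=[W_u\ \ W_y]:=[I\ \ {-J}]-K(sI-F)^{-1}[G\ \ L].$$

Then $f\det W_u=\det(sI-F-GK)$, and the controller has transfer matrix

$$\mathcal C=-W_u^{-1}W_y=J+K(sI-F-GK)^{-1}(L+GJ).$$

If $P=ND^{-1}$ with $\det D=a$, the closed-loop characteristic polynomial is

$$\chi=f\det(W_uD+W_yN)=af\det W_u\,\det(I-\mathcal CP).\tag{5}$$

Whatever the gains, $W$ maps each element of $\mathcal L$ to a polynomial vector of no greater degree. By (4), a small filter has elements of low degree in $\mathcal L$. We will use them to build plants that the filter cannot serve.

### B. Filter Banks

For the upper bounds, let $f_u$ be a monic Hurwitz polynomial of degree $\kappa$, and let $f_y$ be a real monic divisor of degree $\delta$. One may take $(s+1)^\kappa$ and $(s+1)^\delta$. The *bank of depths $(\kappa,\delta)$* is the separated filter with states

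$$\frac{s^j}{f_u}u_i\quad(0\le j<\kappa,\ i\le m),\qquad \frac{s^j}{f_y}y_i\quad(0\le j<\delta,\ i\le p).$$

It has dimension $m\kappa+p\delta$. Through $W=[X/f_u\ \ Y/f_y]$, its gains correspond bijectively to the pairs $(X,Y)$ with $X$ an $m\times m$ monic matrix of degree $\kappa$ and $Y\in\mathcal P_\delta^{m\times p}$. By (5),

$$\chi=a\,f_y^p\det(X+YhP),\qquad h:=f_u/f_y.\tag{6}$$

The next lemma uses the correspondence between window gains and controllers noted in [7].

**Lemma 1.** *Let a controller of order at most $m\kappa$ stabilize a plant. Add decoupled stable states to obtain a controller $(A_c,B_c,C_c,D_c)$ of order $m\kappa$. After an arbitrarily small perturbation of $(A_c,C_c)$, its transfer matrix is implemented by stabilizing gains $(K,D_c)$ on the bank of depths $(\kappa,\kappa)$.*

*Proof.* A small generic perturbation preserves stability and makes $\mathcal O=\operatorname{col}(C_c,\dots,C_cA_c^{\kappa-1})$ invertible. Hence there is a monic $X=\sum_jX_js^j$ of degree $\kappa$ with $\sum_jX_jC_cA_c^j=0$. The matrix $\mathcal OA_c\mathcal O^{-1}$ is the block companion matrix of $X$, so $\det X=\det(sI-A_c)$. Moreover,

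$$Y:=-X\big(C_c(sI-A_c)^{-1}B_c+D_c\big)$$

is polynomial, has degree at most $\kappa$, and corresponds to $J=D_c$. By (6), $\chi$ is $f_y^p$ times the closed-loop polynomial obtained with the perturbed controller. ∎

## IV. Filters for Non-Minimal Realization and LQG Control

We first find the cost of reconstructing the state. The upper bound below is the construction of [3].

**Theorem 1.** $\mu_{\rm real}=n(m+p)$.

*Proof.* Take the bank of depths $(n,n)$, and choose $L_0$ so that $A-L_0C$ has characteristic polynomial $f_u$. Then

$$(sI-A+L_0C)^{-1}[B\ \ L_0]=\Pi(sI-F)^{-1}[G\ \ L]$$

for a constant $\Pi$. Since $(F,[G\ L])$ is controllable, comparing Markov parameters gives $\Pi G=B$, $\Pi L=L_0$, and $\Pi F=(A-L_0C)\Pi$. Thus (3) holds with $H=C\Pi$.

Conversely, suppose that a filter with $\mu<n(m+p)$ is universal for realization. By (4), $\mathcal L$ contains a nonzero $(u_*,y_*)$ of degree less than $n$. For any plant, (3) implies $P=H(sI-F-LH)^{-1}G$, that is,

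$$EP=H(sI-F)^{-1}G,\qquad E:=I-H(sI-F)^{-1}L.$$

Therefore $fEP$ is polynomial, and

$$q:=E(y_*-Pu_*)=y_*-H(sI-F)^{-1}(Gu_*+Ly_*)$$

is a polynomial vector of degree less than $n$. Note that $E(\infty)=I$.

If $y_*=0$, choose $i$ with $e_i^\top u_*\ne0$ and take $P=e_1e_i^\top/s^n$. Then $q$ is nonzero and strictly proper, a contradiction.

If $y_*\ne0$, take $P=y_*e_1^\top/a$ with $a$ a generic monic polynomial of degree $n$. Then $P$ has McMillan degree $n$, and $\hat a:=a-e_1^\top u_*$ has degree $n$ and is coprime with $f$. We have $fq=\hat a\,(fEP)e_1$, so $\hat a$ divides $q$ and hence $q=0$. This gives $Pe_1=0$, again a contradiction. ∎

Approaching the optimal cost is about $m$ times cheaper.

**Theorem 2.** $n(m+p)/m\le\mu_{\rm lqg}\le(m+p)\lceil n/m\rceil$.

*Proof.* The optimal controller is strictly proper and has order $n$, and the cost is continuous in the matrices of a stabilizing strictly proper controller. Lemma 1 therefore gives the upper bound.

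For the lower bound, consider the open set of plants with $A+A^\top\prec0$, and choose

$$Q_x=BB^\top-A-A^\top,\qquad Q_w=C^\top C-A-A^\top.$$

Both Riccati equations have the stabilizing solution $I$. The optimal controller is thus $(A-BB^\top-C^\top C,\ C^\top,\ -B^\top)$, and its state matrix is Hurwitz. These triples fill an open subset of $\mathbb R^{n^2+n(m+p)}$.

Associate with a controller the tuple $(\mathcal C(1),\dots,\mathcal C(2n))$. This tuple determines a strictly proper transfer matrix of order $n$, and hence a minimal triple up to similarity. The tuples of the optimal controllers therefore form a semialgebraic set of dimension at least $n(m+p)$.

By [12, Thm. 2], a stabilizing controller whose cost exceeds the optimum by less than $\varepsilon^2$ has the form

$$\mathcal C=\mathcal C_{\rm opt}+M_{12}R(I-M_{22}R)^{-1}M_{21},\qquad R\in\mathcal{RH}_2,\quad\|R\|_2<\varepsilon,$$

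where the $M_{ij}$ are fixed and have the same state matrix as the optimal controller. Convergence in $\mathcal H_2$ implies pointwise convergence in $\operatorname{Re}s>0$. For a universal filter, every optimal tuple is thus a limit of tuples generated by gains $K\in\mathbb R^{m\times\mu}$. Semialgebraic maps and closure do not increase dimension [13, Sec. 2.8], so $m\mu\ge n(m+p)$. ∎

## V. Filters for Output-Feedback Stabilization

### A. Pole Assignment with a Low-Degree Numerator

In this subsection, $m\ge2$ and the integers $\kappa,\delta$ satisfy

$$\kappa\ge\delta\ge0,\qquad(m-1)\kappa+\delta\ge n+1,\qquad m\delta\ge\ell-1\ \text{ if }p\ge m.\tag{7}$$

We let $P$ be any strictly proper $p\times m$ matrix of McMillan degree $n'\le n$, with monic pole polynomial $a$. We will show that the polynomial map

$$\Psi:\mathcal P_\kappa^{m\times m}\times\mathcal P_\delta^{m\times p}\to\mathcal P_{n'+m\kappa},\qquad\Psi(X,Y):=a\det(X+YP),$$

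is onto. The strategy is to find a zero of $\Psi$ at which the differential is onto. This linearization around a *dependent compensator* is due to Wang [14] and to Leventides and Karcanias [15]. It was applied to dynamic compensation of generic plants in [10]. Our task is to construct such a zero for every plant, with a numerator $Y$ of degree only $\delta$.

Let $\Lambda:=\Lambda(P)$. By the Smith form, $\Lambda$ has a basis $D=U\operatorname{diag}(d_1,\dots,d_m)$, with $U$ unimodular and $d_1\mid\dots\mid d_m$ monic. If $N_i$ are the columns of $N=PD$, then

$$PUz=\textstyle\sum_iz_iN_i/d_i.\tag{8}$$

Coprimeness means that, for each $\lambda\in\mathbb C$, the vectors $N_i(\lambda)$ with $d_i(\lambda)=0$ are linearly independent. Thus $d_1=1$ if $p<m$. Since $\deg d_1\le\ell$, (7) gives in all cases

$$\deg d_1\le m\delta+1.\tag{9}$$

We first choose a numerator that hides a cyclic part of the plant.

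**Lemma 2.** *There exist $Y_0\in\mathcal P_\delta^{m\times p}$, a monic polynomial $g$, and a primitive $v_0\in\mathbb R[s]^m$ such that:*

1. *$\Lambda_0:=\Lambda(Y_0P)=\Lambda+\mathbb R[s]v_0$;*
2. *for $\rho\in\mathbb R[s]$, $\rho v_0\in\Lambda$ if and only if $g\mid\rho$;*
3. *$n_0:=n'-\deg g\le(m-1)\kappa$.*

*Proof.* We note that property 2 implies

$$(gPv_0)(\lambda)\ne0\quad\text{whenever }g(\lambda)=0.\tag{10}$$

Otherwise, $\rho Pv_0$ would be polynomial for a proper real divisor $\rho$ of $g$.

*Case 1: $\deg d_1\le\delta$.* Let $g$ have the largest degree among the real monic polynomials with $d_1\mid g\mid d_m$ and $\deg g\le\delta$. If $g=d_m$, then $n_0\le(m-1)\delta$. Otherwise $\deg g\ge\delta-1$, because real irreducible factors have degree at most two, and so $n_0\le n+1-\delta$. In both situations, property 3 follows from (7). The vector

$$v_0:=U\big(e_1+(d_m/g)e_m\big)$$

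is primitive and has property 2. Let $w_0:=gPv_0$.

For generic $Y_c\in\mathbb R^{m\times p}$, the pair $(Y_cN,D)$ is right coprime and, by (10), the first entry of $Y_cw_0$ is coprime with $g$. For $i\ge2$, choose $c_i$ with $\deg c_i<\deg g$ and $(Y_cw_0)_i\equiv c_i(Y_cw_0)_1\pmod g$. Let $T$ have rows $ge_1^\top$ and $e_i^\top-c_ie_1^\top$, and set $Y_0:=TY_c$.

Then $Y_0w_0\equiv0\pmod g$, so $\Lambda_0\supseteq\Lambda+\mathbb R[s]v_0$. Since $\Lambda(Y_cP)=\Lambda$, the map $v\mapsto Y_cPv$ embeds $\Lambda_0/\Lambda$ in $T^{-1}\mathbb R[s]^m/\mathbb R[s]^m$. This space has dimension $\deg\det T=\deg g$, which is also the dimension of $(\Lambda+\mathbb R[s]v_0)/\Lambda$. Property 1 follows.

*Case 2: $\deg d_1>\delta$.* Let $g:=d_1$, so that property 3 holds by (7). For generic $Y_c\in\mathbb R^{(m-1)\times p}$, the square matrices

$$\hat N:=Y_c[N_2\ \cdots\ N_m],\qquad\operatorname{diag}(d_2,\dots,d_m)$$

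are right coprime. In particular, $\hat N$ is invertible modulo $g$. Let $T$ be the $m\times(m-1)$ matrix with columns $s^\delta e_i-e_{i+1}$, and set $Y_0:=TY_c$. The last $m-1$ rows of $T$ form a unimodular matrix, so $\Lambda_0=\Lambda(Y_cP)$.

Choose polynomials $c_i$ with $Y_c(N_1+\sum_{i\ge2}c_iN_i)\equiv0\pmod g$, and let

$$v_0:=U\Big(e_1+\textstyle\sum_{i\ge2}c_i(d_i/g)e_i\Big).$$

This vector is primitive, has property 2, and belongs to $\Lambda_0$ by (8). If $Uz\in\Lambda_0$, then $Uz-z_1v_0=Uz'\in\Lambda_0$ with $z_1'=0$. By (8) and the coprimeness above, $d_i\mid z_i'$ for $i\ge2$. Thus $Uz'\in\Lambda$, which proves property 1. ∎

By properties 1 and 2, $\Lambda_0$ has codimension $n_0$ and a basis $D_0$ with $\det D_0=a/g$. The next lemma provides the kernel vector of the dependent compensator.

**Lemma 3.** *There exists $v\in\Lambda_0$ of degree at most $(m-1)\kappa$ such that:*

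1. *$z\mapsto zv$ is a bijection from $\mathcal P_{\kappa-1}^{1\times m}$ onto $\mathcal P_{m\kappa-1}$;*
2. *the polynomial vector $w:=gPv$ vanishes at no root of $g$.*

*Proof.* Both conditions are Zariski open in the real vector space $\mathcal E:=\Lambda_0\cap\mathcal P_{(m-1)\kappa}^m$. It is enough to satisfy them one at a time.

The space $\mathcal E$ contains a column-reduced basis of $\Lambda_0$, since its column degrees are at most $n_0$. If $(gPv)(\lambda)$ vanished on all of $\mathcal E$, it would vanish at $v=v_0$. By (10), condition 2 therefore holds generically.

For condition 1, choose a nonzero constant row $c$ with $cv_0$ coprime with $a$. Since $a\mathbb R[s]^m\subseteq\Lambda_0$, we have $c\Lambda_0=\mathbb R[s]$. Constant changes of coordinates preserve condition 1, so assume $c=e_1^\top$. Then $\Lambda_0$ has a lower triangular basis with monic diagonal entries $t_1=1,t_2,\dots,t_m$, whose degrees add up to $n_0$. For $1\le j\le m-1$, the $j$-th smallest of $\deg t_2,\dots,\deg t_m$ is at most

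$$\frac{n_0}{m-j}\le\frac{(m-1)\kappa}{m-j}\le j\kappa.$$

Hence there is a bijection $\sigma:\{1,\dots,m\}\to\{0,\dots,m-1\}$ with $\deg t_i\le\sigma(i)\kappa$.

Adding a multiple of the $i$-th basis column changes $v_i$ by an arbitrary multiple of $t_i$ and leaves the earlier entries fixed. Proceeding in the order $i=1,\dots,m$, we can therefore make each $v_i$ monic of degree $\sigma(i)\kappa$. The polynomials $s^jv_i$ with $0\le j<\kappa$ then take each degree $0,\dots,m\kappa-1$ exactly once. ∎

**Lemma 4.** *There exist $X_0\in\mathcal P_\kappa^{m\times m}$ and a primitive row $\alpha$ of degree $n_0$ such that*

$$\det(X_0+Y_0P)=0,\qquad a\operatorname{adj}(X_0+Y_0P)=g\,v\alpha.\tag{11}$$

*Proof.* The range of the bijection in Lemma 3 contains $1$ and $s^{m\kappa-1}$. Hence $v$ is primitive and has degree exactly $(m-1)\kappa$. Also, $z\mapsto zv$ maps $\mathcal P_\kappa^{1\times m}$ onto $\mathcal P_{m\kappa}$, with a kernel of dimension $m-1$. Let the rows of $Z$ be a basis of this kernel.

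The matrix $Z(\lambda)$ has rank $m-1$ for every $\lambda\in\mathbb C$. Indeed, if $cZ(\lambda)=0$, then $cZ/(s-\lambda)$ is a polynomial row of degree less than $\kappa$ that annihilates $v$, and so $c=0$. For the same reason, the coefficient $Z_\kappa$ of $s^\kappa$ has rank $m-1$. In particular, $\ker Z(\lambda)=\operatorname{span}v(\lambda)$.

The vector $Y_0Pv$ is polynomial, of degree at most $\delta-1+(m-1)\kappa\le m\kappa-1$. By Lemma 3, there is $X_*$ of degree less than $\kappa$ with $X_*v=-Y_0Pv$. For a constant $m\times(m-1)$ matrix $\Theta$, define

$$X_0:=X_*+\Theta Z,\qquad N_0:=Y_0PD_0,\qquad M:=X_0D_0+N_0.$$

Write $v=D_0\beta$. Then $\beta$ is primitive and $M\beta=0$.

We claim that, for generic $\Theta$, $M(\lambda)$ has rank $m-1$ at every $\lambda\in\mathbb C$. Suppose that $M(\lambda)\eta=0$ with $\eta\notin\operatorname{span}\beta(\lambda)$. If $Z(\lambda)D_0(\lambda)\eta=0$, subtracting a multiple of $\beta(\lambda)$ from $\eta$ gives a nonzero vector in the kernels of both $D_0(\lambda)$ and $N_0(\lambda)$. This contradicts coprimeness. Hence $Z(\lambda)D_0(\lambda)\eta\ne0$, and the equation $M(\lambda)\eta=0$ confines $\Theta$ to a complex affine subspace of codimension $m$.

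This subspace depends only on $\lambda$ and on the line spanned by $\eta$ in $\mathbb C^m/\operatorname{span}\beta(\lambda)$. These pairs form a variety of dimension $1+(m-2)<m$. The exceptional $\Theta$ therefore lie in a proper algebraic subset, which proves the claim.

Fix a real nonexceptional $\Theta$ of full column rank. The matrix $\operatorname{adj}M$ vanishes nowhere, and its columns are polynomial multiples of $\beta$. Thus $\operatorname{adj}M=\beta\alpha$ with $\alpha$ primitive. Since $X_0+Y_0P=MD_0^{-1}$, we obtain (11). Finally, $s^{-\kappa}(X_0+Y_0P)$ tends at infinity to $\Theta Z_\kappa$, which has rank $m-1$. The adjugate in (11) therefore has degree $(m-1)\kappa=\deg v$, and so $\deg\alpha=n_0$. ∎

**Theorem 3.** *Let $m\ge2$ and let (7) hold. Let $P$ be any strictly proper real $p\times m$ matrix of McMillan degree $n'\le n$, with monic pole polynomial $a$. For every real monic $\chi_*$ of degree $n'+m\kappa$, there exist a monic $X$ of degree $\kappa$ and $Y\in\mathcal P_\delta^{m\times p}$ such that*

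$$a\det(X+YP)=\chi_*.$$

*Proof.* By (11), $\Psi(X_0,Y_0)=0$, and the differential of $\Psi$ at this point is

$$(X',Y')\mapsto g\,\alpha X'v+\alpha Y'w.\tag{12}$$

We first show that $\alpha X'v$ ranges over $\mathcal P_{n_0+m\kappa}$. Since $\alpha$ is primitive, two generic constant combinations $\alpha',\alpha''$ of its entries are coprime, with $\deg\alpha'=n_0$. As $n_0\le m\kappa$, every element of $\mathcal P_{n_0+m\kappa}$ can be written as $\alpha'\rho'+\alpha''\rho''$ with $\deg\rho''<n_0$ and $\deg\rho'\le m\kappa$. It remains to recall that $X'v$ ranges over $\mathcal P_{m\kappa}^m$.

Next, we show that $\alpha Y'w$ takes every residue modulo $g$. Choose a constant row $c$ with $cw$ coprime with $g$, and let $Y'=zc$ with $z\in\mathcal P_\delta^m$. It suffices that $\alpha z$ take every residue.

In Case 1 of Lemma 2, this holds because $\deg g\le\delta$ and some constant combination of the entries of $\alpha$ is coprime with $g$.

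In Case 2, (11) gives $\alpha(X_0D+Y_0N)=0$, while $D\equiv0\pmod g$. Hence $\alpha T\hat N\equiv0$, and so $\alpha T\equiv0\pmod g$. By the form of $T$,

$$\alpha\equiv\alpha_1\,[1\ \ s^\delta\ \cdots\ s^{(m-1)\delta}]\pmod g,$$

and $\alpha_1$ is invertible modulo $g$ because $\alpha$ is primitive. Thus $\alpha z$ ranges over $\alpha_1\mathcal P_{m\delta}$ modulo $g$, which contains every residue by (9).

It follows that (12) is onto $\mathcal P_{n'+m\kappa}$, so the range of $\Psi$ contains a neighborhood of zero. Since $\Psi$ is linear in the first row of $[X\ Y]$, it is onto. Finally, the coefficient of $s^{n'+m\kappa}$ in $\Psi(X,Y)$ is $\det X_\kappa$, where $X_\kappa$ is the coefficient of $s^\kappa$ in $X$. If $\Psi(X,Y)=\chi_*$, then $\det X_\kappa=1$, and left multiplication by $X_\kappa^{-1}$ makes $X$ monic without changing $\Psi$. ∎

**Corollary 1.** *If $m\ge2$ and (7) holds, every bank of depths $(\kappa,\delta)$ is universal for stabilization.*

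*Proof.* Given a plant, write $hP=P_\infty+\tilde P$, with $P_\infty$ polynomial of degree less than $\kappa-\delta$ and $\tilde P$ strictly proper. The pole polynomial $\tilde a$ of $\tilde P$ divides $a$, and every root of $a/\tilde a$ is a root of $h$. Apply Theorem 3 to $\tilde P$ and a Hurwitz $\chi_*$, obtaining $(\tilde X,Y)$. Then $X:=\tilde X-YP_\infty$ is monic of degree $\kappa$. By (6), $\chi=(a/\tilde a)f_y^p\chi_*$, which is Hurwitz. ∎

### B. Plants That Defeat a Small Filter

We now allow any $m\ge1$ and any filter. The difficult plants have an almost cancelled unstable pole. Such plants are known to force a high order on stable compensators [16]. We use them through the following compactness argument.

**Lemma 5.** *Let $\mathcal V$ be a finite-dimensional real space of pairs of polynomials, let $a_0\in\mathbb R[s]$, and let $\lambda>0$. Set*

$$\hat a:=(s-\lambda)a_0,\qquad b_\varepsilon:=s-\lambda+\varepsilon.$$

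*Suppose that, for every small $\varepsilon>0$, the polynomial $\hat a\varphi-b_\varepsilon\psi$ is Hurwitz for some $(\varphi,\psi)\in\mathcal V$. Then $\mathcal V$ contains a pair with $\varphi\ne0$ and $\psi=a_0\varphi$.*

*Proof.* Scale the pairs to unit norm and pass to a convergent sequence with $\varepsilon\to0$. The limit $(\varphi,\psi)\in\mathcal V$ is nonzero. The polynomial $(s-\lambda)(a_0\varphi-\psi)$ vanishes at $\lambda$ and is a locally uniform limit of polynomials without roots in $\operatorname{Re}s>0$. By Hurwitz's theorem, it is zero. ∎

**Lemma 6.** *Let a filter be universal for stabilization, and let $r$ be the dimension of the reachable subspace of $(F,G)$. Then:*

1. *$r\ge n-1$;*
2. *if $(u_*,y_*)\in\mathcal L$ and $y_*\ne0$, then $(1-1/m)r+\deg y_*\ge n-1$;*
3. *if $\Omega=\operatorname{col}(\Omega_u,\Omega_y)$ consists of $m$ columns in $\mathcal L$ and $\Omega_y$ has rank $m$ over $\mathbb R(s)$, then the column degrees of $\Omega$ add up to at least $\ell-1$.*

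*Proof.* Let $f_1$ be the characteristic polynomial of $F$ on the reachable subspace, so that $\deg f_1=r$. We use the notation of Lemma 5.

1) Take $\lambda=1$, $a_0=(s+1)^{n-1}$, and the plants $P=e_1e_1^\top b_\varepsilon/\hat a$. By (5), $\chi=\hat a\varphi-b_\varepsilon\psi$, with $\varphi=\det(sI-F-GK)$ and $\psi=\varphi\,\mathcal C_{11}$. For all gains, this pair lies in

$$\mathcal V=\{(\varphi,\psi)\in\mathcal P_\mu^2:\ f/f_1\text{ divides }\varphi\}.$$

The pair given by Lemma 5 satisfies $\mu\ge\deg\psi\ge(n-1)+(\mu-r)$.

2) Let $\Delta$ be a column-reduced basis of $\Lambda((sI-F)^{-1}G)$ with $\det\Delta=f_1$, whose last column has the largest degree. Let $c$ be the last row of $\operatorname{adj}\Delta$. Then

$$c\Delta=f_1e_m^\top,\qquad\deg c\le(1-1/m)r.$$

If the claim fails, then $\deg c+\deg y_*\le n-2$. Choose $\lambda>0$ and a monic $a_0$ of degree $n-1$ generically. Then $\hat a$ has simple roots at which neither $c$ nor $y_*$ vanishes, and $a_0-cu_*$ is coprime with $f_1$. For small $\varepsilon>0$,

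$$P=y_*\,c\;b_\varepsilon/\hat a$$

is strictly proper and has $n$ simple poles with residues of rank one. It is therefore the transfer matrix of a plant.

For any gains, $V:=W_u\Delta$ and $q:=W_uu_*+W_yy_*$ are polynomial, and $\mathcal Cy_*=u_*-\Delta V^{-1}q$. By (5), $\chi=(f/f_1)(\hat a\varphi-b_\varepsilon\psi)$, where

$$\varphi:=\det V,\qquad\psi:=\varphi\,c\,\mathcal Cy_*=\varphi\,cu_*-f_1e_m^\top\operatorname{adj}(V)q.$$

Since $\deg\varphi=r$ and $\mathcal C$ is proper, this pair lies in

$$\mathcal V=\{(\varphi,\psi)\in\mathcal P_r\times\mathcal P_{r+n-2}:\ \psi\equiv\varphi\,cu_*\ \ (\mathrm{mod}\ f_1)\}.$$

For the pair given by Lemma 5, $f_1$ divides $(a_0-cu_*)\varphi$, and hence divides $\varphi\ne0$. Then $\deg\psi=\deg(a_0\varphi)\ge r+n-1$, a contradiction.

3) Suppose that the column degrees add up to at most $\ell-2$. Choose monic polynomials $\hat a=(s-\lambda)a_0$ of degree $\ell$ and $a_1$ of degree $n-m\ell$, whose roots are positive reals at which $\Omega_y$ has full column rank. Define

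$$\Gamma:=\operatorname{diag}(b_\varepsilon,1,\dots,1),\qquad D_1:=\operatorname{diag}(a_1,1,\dots,1),$$

$$D:=\hat aD_1+\tau\Omega_u\Gamma,\qquad N:=\tau\Omega_y\Gamma.$$

Since $\deg(\Omega\Gamma)<\ell$, the matrix $ND^{-1}$ is strictly proper and $\det D$ is monic of degree $n$. Fix a small $\varepsilon>0$. For sufficiently small $\tau\ne0$, the roots of $\det D$ are close to those of $\hat aa_1$, and so $N$ has full column rank at each of them. Thus $(N,D)$ is right coprime and defines a plant.

For any gains, $V:=W\Omega$ is polynomial and $\deg\det V\le\ell-2$. Expanding (5) gives

$$\chi=f\det(\hat aW_uD_1+\tau V\Gamma)=\hat a\varphi-b_\varepsilon\psi,\qquad\psi:=-\tau^mf\det V,$$

where $\varphi$ is rational with poles only among the roots of $f$. Since $\hat a\varphi$ is polynomial and $\hat a$ is coprime with $f$, $\varphi$ is a polynomial. Hence the pair lies in $\mathcal V=\mathcal P_{n+\mu}\times f\mathcal P_{\ell-2}$. By Lemma 5, $a_0$ divides a nonzero element of $f\mathcal P_{\ell-2}$. This is impossible, because $a_0$ has degree $\ell-1$ and is coprime with $f$. ∎

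### C. Least Dimension and Data-Driven Synthesis

For $m\ge2$, select

$$\delta:=\begin{cases}0,&p<m,\\ \lceil(\ell-1)/m\rceil,&p\ge m,\end{cases}\qquad\kappa:=\Big\lceil\frac{n+1-\delta}{m-1}\Big\rceil,\tag{13}$$

and define

$$\bar\mu:=\min\Big\{(m+p)\Big\lceil\frac{n-1}m\Big\rceil,\ \ m\kappa+p\delta\Big\}.\tag{14}$$

For $m=1$, keep only the first term. Direct substitution gives $\bar\mu=\gamma n+O(m+p)$, with $\gamma$ as in (1). We can now state the main result.

**Theorem 4.** *For all $n\ge2$ and $m,p\ge1$,*

$$\mu_{\rm stab}\le\mu_{\rm sep}\le\bar\mu\le\min\{\mu_{\rm sep}+2m,\ \ 2\mu_{\rm stab}+2m+1\}.$$

*If $m=1$, then $\mu_{\rm stab}=\bar\mu=(n-1)(p+1)$. If $p<m$, then $\bar\mu\le\mu_{\rm stab}+2m$. Moreover,*

$$\mu_{\rm stab}\ge\begin{cases}(n-1)(m+1)/m&\text{if }p=1,\\(n-1)m/(m-1)&\text{if }m,p\ge2,\\ p\delta-m+1&\text{if }p\ge m\ge2.\end{cases}\tag{15}$$

*Proof. Upper bounds.* Every plant has a stabilizing controller of order at most $n-1$, based on a reduced-order observer. Lemma 1 then gives the first term of (14). For $m\ge2$, the integers (13) satisfy $m\delta\le n$, so $\kappa\ge\delta$ and (7) holds. Corollary 1 gives the second term.

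*Lower bounds.* Consider a filter of dimension $\mu$ that is universal for stabilization. By counting dimensions, there is a nonzero $y_*=\sum_jy_js^j$ of degree at most $\lfloor(\mu-r)/p\rfloor$ such that $\sum_jF^jLy_j$ lies in the reachable subspace of $(F,G)$. By (4), $(u_*,y_*)\in\mathcal L$ for some $u_*$. Lemma 6 yields

$$r\ge n-1,\qquad\Big(1-\frac1m\Big)r+\frac{\mu-r}p\ge n-1.$$

If $m=1$, these inequalities give $\mu\ge(n-1)(p+1)$. If $p=1$, they give $\mu\ge n-1+r/m\ge(n-1)(m+1)/m$. If $m,p\ge2$, then $1/p\le1-1/m$, and so $(1-1/m)\mu\ge n-1$.

Now let $p\ge m\ge2$, and take a column-reduced basis of $\mathcal L$. Its column degrees add up to at most $\mu$. Its leading column coefficient matrix is invertible, so there are $p$ columns whose $y$-parts are independent over $\mathbb R(s)$. Let their degrees be $\delta_1\le\dots\le\delta_p$. Part 3 of Lemma 6 gives $\delta_1+\dots+\delta_m\ge\ell-1$. Hence $\delta_m\ge\delta$ and

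$$\textstyle\sum_{i=1}^p\delta_i\ge\ell-1+(p-m)\delta\ge p\delta-m+1.\tag{16}$$

This completes the proof of (15).

*Comparison.* The case $m=1$ is settled, so let $m\ge2$ and $\theta:=m/(m-1)\in(1,2]$. By (13),

$$m\kappa\le\theta(n-1-\delta)+m+2.\tag{17}$$

If $p=1$, the first term of (14) exceeds the bound in (15) by less than $m$. If $2\le p<m$, then (15) and (17) give $\bar\mu\le\mu_{\rm stab}+m+2\le\mu_{\rm stab}+2m$. If $p\ge m$, they give

$$\bar\mu\le(\mu_{\rm stab}+m+2)+(\mu_{\rm stab}+m-1).$$

It remains to bound $\mu_{\rm sep}$ when $p\ge m$. For a separated filter, let $\delta_1\le\dots\le\delta_p$ be the degrees of a column-reduced basis of $\Lambda((sI-F_y)^{-1}L_y)$. Its columns, completed by a zero $u$-part, lie in $\mathcal L$. Thus (16) holds again, and part 2 of Lemma 6 gives

$$\mu\ge r+\textstyle\sum_i\delta_i\ge\theta(n-1-\delta_1)+\sum_i\delta_i.$$

If $\delta_1\ge\delta$, the right-hand side is at least $\theta(n-1-\delta)+p\delta$, because $p\ge\theta$. If $\delta_1\le\delta-1$, it is at least $\theta(n-1-\delta)+p\delta-(m-2)$ by (16). In both cases, (17) gives $m\kappa+p\delta\le\mu+2m$. ∎

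The smaller filter requires no more data than the design of [1].

**Corollary 2.** *Under Assumption 1, a noise-free input–output trajectory that satisfies the excitation conditions of [1, Assumption 2] determines stabilizing gains for a fixed bank of dimension $\bar\mu$.*

*Proof.* In [1], the data are filtered offline to produce signals $z$ and $\dot z$ with $\dot z=A_ez+B_eu$ and $y=C_ez$. This system consists of a canonical non-minimal realization together with unreachable transient states, so its transfer matrix is $P$. Under the stated conditions, [1, Lemma 5] and its proof give a computable decomposition $(z_a,z_b)$ in which $z_b$ is unreachable and vanishes along the data. Hence $\dot z_a=A_az_a+B_au$ and $y=C_az_a$, where $C_a(sI-A_a)^{-1}B_a=P$. The Gramian of $(z_a,u)$ is positive definite by assumption, so least squares recovers $(A_a,B_a,C_a)$. The gains now follow from Lemma 1 or Corollary 1. ∎

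**Remark 1.** Stabilization does not require solving the nonlinear equation $\Psi=\chi_*$. Lemmas 2–4 involve only polynomial algebra and generic choices. After them, one solves the linear equation that sets (12) equal to a Hurwitz $\chi_*$. Then $\Psi(X_0+\varepsilon X',Y_0+\varepsilon Y')=\varepsilon(\chi_*+O(\varepsilon))$ is Hurwitz of full degree for small $\varepsilon\ne0$. Making $X$ monic may produce large gains, and we claim no robustness margin.

**Remark 2.** Unlike the LMI of [1], Corollary 2 passes through a model. Its content is that the deployed filter can be fixed before the experiment. If the whole controller may be redesigned afterwards, order $n-1$ is enough.

## VI. Numerical Results

Table I evaluates Theorems 1, 2, and 4. A range indicates the proved lower and upper bounds.

**Table I.** Dimensions of plant-independent filters.

| $(n,m,p)$ | Filter of [1] | $\mu_{\rm real}$ | $\mu_{\rm lqg}$ | $\mu_{\rm stab}$ |
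|---|---|---|---|---|
| $(3,2,2)$ | 36 | 12 | 6–8 | 4 |
| $(100,1,10)$ | 110,000 | 1,100 | 1,100 | 1,089 |
| $(100,10,5)$ | 150,000 | 1,500 | 150 | 110–120 |
| $(100,10,10)$ | 200,000 | 2,000 | 200 | 110–130 |
| $(100,10,100)$ | 1,100,000 | 11,000 | 1,100 | 110–220 |
| $(100,10,1000)$ | 10,100,000 | 101,000 | 10,100 | 991–1,120 |

The first row has the dimensions of the example in [1]. One first-order filter on each of the four signals serves every plant of this size, and no filter with three states does. The second row shows that little can be saved with a single input.

## VII. Concluding Remarks

For minimal, strictly proper plants of order $n\ge2$, we found the filter dimensions required by three design goals. Up to additive terms $O(m+p)$, they are $n(m+p)$ for realization, $n(m+p)/m$ for LQG control, and of order $n(1+p/m^2)$ for stabilization. For square plants with many inputs and $n\gg m$, a filter fixed in advance can therefore be almost as small as a full-order observer designed for the known plant, provided that it is not required to be an observer itself.

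We have not determined the exact leading constant for non-separated filters when $2\le m\le p$, except for $m=p=2$. In that range, our bounds differ by up to a factor of two. It also remains open whether the gains of the small filter can be obtained from a convex data-based program, and how the least dimension grows when a robustness margin is prescribed.

## References

[1] H. Gao, A. Bosso, L. Wang, D. Saussié, and B. Yi, "Input–output data-driven stabilization of continuous-time linear MIMO systems," arXiv preprint, Nov. 2025.

[2] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, no. 1, 1977.

[3] S. A. A. Rizvi and Z. Lin, "Reinforcement learning-based linear quadratic regulation of continuous-time systems using dynamic output feedback," *IEEE Trans. Cybern.*, vol. 50, no. 11, 2020.

[4] A. Bosso, M. Borghesi, A. Iannelli, G. Notarstefano, and A. R. Teel, "Data-driven control of continuous-time LTI systems via non-minimal realizations," arXiv:2505.22505, 2025.

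[5] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, no. 3, 2020.

[6] A. A. Al Makdah, V. Krishnan, V. Katewa, and F. Pasqualetti, "Behavioral feedback for optimal LQG control," arXiv:2204.00702, 2022.

[7] T. Sadamoto and T. Hirai, "Policy gradient methods for designing dynamic output feedback controllers," arXiv:2210.09735, 2022.

[8] Q. Chen, M. Liu, L. Wang, Z. Lin, and M. Fu, "Reinforcement learning-based output feedback LQR for continuous-time MIMO systems," arXiv:2608.11750, 2026.

[9] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Autom. Control*, vol. 15, no. 1, 1970.

[10] J. Rosenthal and X. A. Wang, "Output feedback pole placement with dynamic compensators," *IEEE Trans. Autom. Control*, vol. 41, no. 6, 1996.

[11] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

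[12] J. C. Doyle, K. Glover, P. P. Khargonekar, and B. A. Francis, "State-space solutions to standard $\mathcal H_2$ and $\mathcal H_\infty$ control problems," *IEEE Trans. Autom. Control*, vol. 34, no. 8, 1989.

[13] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[14] X. A. Wang, "Grassmannian, central projection, and output feedback pole assignment of linear systems," *IEEE Trans. Autom. Control*, vol. 41, no. 6, 1996.

[15] J. Leventides and N. Karcanias, "Global asymptotic linearisation of the pole placement map: A closed-form solution for the constant output feedback problem," *Automatica*, vol. 31, no. 9, 1995.

[16] M. C. Smith and K. P. Sondergeld, "On the order of stable compensators," *Automatica*, vol. 22, no. 1, 1986.
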